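# Decomposed Policy Gradients with Monotone Mixers: Only Additive Critics Guarantee Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposed policy gradient method DOP mixes local critics linearly. Its policy improvement theorem, however, rests on a lemma stated for every monotone mixer. This paper asks which monotone critics can replace the linear one without losing the guarantee. We show that only additive ones can. For any family of monotone critics that has a free bias and contains a non-additive function, there is a game in which the exact on-policy fit gives an update that lowers the return. We also find a sharp threshold. A richer critic gives natural-gradient improvement whenever the linear critic explains more than half of the variance of the action values. Below one half, the best monotone critic can reverse the preference of every agent. Finally, the failure can be permanent. We construct games with $7k$ agents and rewards in $[0,1]$ in which the linear critic leads from the uniform policy to return $1$, while the best monotone critic keeps the return below $0.95^k$ forever, in a region with no stationary policy.

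## 1 Introduction

Value decomposition builds a team's action values from one local function per agent. VDN (Sunehag et al., 2018) adds these functions, and QMIX (Rashid et al., 2018) passes them through a monotone mixer. Both designs are used as critics. DOP (Y. Wang et al., 2021) uses a linear mixer, and FACMAC (Peng et al., 2021) uses a nonlinear monotone one.

The DOP paper presents the limited capacity of its critic as a drawback and proves that policies improve in spite of it. The key step, Lemma 1 in its Appendix C, says that a least-squares fit through *any* strictly monotone mixer ranks each agent's actions correctly. This suggests that one could enlarge the mixer, reduce the fitting error, and keep the guarantee.

In this paper, we determine how far the mixer can be enlarged. The lemma is correct for the linear mixer that DOP uses, but it is false in general. We obtain three results. (1) Every non-additive family of monotone critics loses policy improvement, however weak its nonlinearity. (2) Improvement survives when the linear critic already explains more than half of the variance, and one half is the exact threshold for the QMIX class. (3) With the QMIX class, the actors can remain forever in a region that has almost no return and no stationary point.

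The failures occur with on-policy data, exact expectations, true targets and global minimization of the critic's loss. They come from the monotone projection itself.

**Related works on monotone value decomposition.** Monotone Q-learning is known to select suboptimal joint actions (Son et al., 2019; Mahajan et al., 2019; Rashid et al., 2020). In the standard matrix example, the selected action is a Nash equilibrium that the linear fit also selects, and exact policy gradients can reach such equilibria too. We show that monotone critics lose even local improvement and convergence to stationarity, where the linear critic reproduces the exact gradient. Appendix E gives further comparisons.

## 2 Background

We consider $n\ge2$ agents with finite action sets. Agent $i$ has a softmax policy $\pi_i$ with logits $\theta_i(a)$, so the joint policy $\pi=\prod_i\pi_i$ has full support. In a one-step game, the team receives $Q(\mathbf a)$ and has return $J=\mathbb E_\pi Q$. Inner products and norms of functions are those of $L^2(\pi)$.

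For a function $h$ of the joint action, define
$$
h_i(a)=\mathbb E_{\mathbf a_{-i}\sim\pi_{-i}}\,h(a,\mathbf a_{-i})-\mathbb E_\pi h,\qquad (Ph)(\mathbf a)=\sum_i h_i(a_i).
$$
A function is *additive* if it is a sum of functions of single actions. Since the agents act independently, $P$ is the orthogonal projection onto the additive functions of mean zero.

**Critics.** A function is *monotone* if it has the form $f(q_1(a_1),\dots,q_n(a_n))$ with $f$ nondecreasing in each argument. The set $\mathcal M$ of all monotone functions is the idealized QMIX class of Rashid et al. (2020). It is closed. It contains the set $\mathcal L$ of additive functions, which is DOP's class with tabular local critics.

A *critic family* is a nonempty closed set $\mathcal C$ of functions that is invariant under adding constants. The invariance expresses a free output bias, which both DOP and QMIX have. For a network, $\mathcal C$ is the closure of the set of functions it represents. As in DOP's analysis, policy evaluation returns a *best fit*
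$$
g\in\arg\min_{h\in\mathcal C}\|Q-h\|^2 .
$$

**Actors.** Given $g$, the logits are updated by
$$
\theta_i(a)\leftarrow\theta_i(a)+\alpha\,w_i(a)\,g_i(a). \tag{1}
$$
The *vanilla actor* has $w_i(a)=\pi_i(a)$. Its direction is $\mathbb E_\pi[g\,\nabla_\theta\log\pi]$, which is the stochastic DOP gradient when $g$ is additive. The *natural actor* has $w_i(a)=1$ (Kakade, 2001).

Since $\partial J/\partial\theta_i(a)=\pi_i(a)Q_i(a)$, the update changes the return by $\alpha D(g)+O(\alpha^2)$, where
$$
D(g)=\sum_i\sum_a\pi_i(a)\,w_i(a)\,Q_i(a)\,g_i(a). \tag{2}
$$
For the natural actor, $D(g)=\langle PQ,Pg\rangle$.

Our counterexamples are one-step games. Our improvement guarantees extend to fully observed Markov games with tabular actors and a separate fit to $Q^\pi_{tot}(s,\cdot)$ at each state. There, the policy gradient theorem makes the first-order change of the return a nonnegative combination of the statewise values of $D$.

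## 3 Analysis

This section examines the argument behind DOP's guarantee. Facts 1 and 2 are proved in Appendix A.

### 3.1 Why the Linear Critic Works

**Fact 1.** *Let $g$ be a best fit in a critic family $\mathcal C$.*

*(a) If $\mathcal C+\mathcal L=\mathcal C$, then $g_i=Q_i$ for all $i$, so both actors follow their exact gradients.*

*(b) If $h-Ph\in\mathcal C$ for every $h\in\mathcal C$, then the natural actor has $D(g)\ge\frac12\|Pg\|^2$.*

Part (a) is compatible function approximation (Sutton et al., 2000), and it covers DOP. Part (b) shows that nonlinearity alone is no obstacle. For example, it covers the two-agent family $q_1(a_1)q_2(a_2)+b$ with unrestricted signs. Subtracting $Ph$ from such a function only centers the two factors and changes the bias.

### 3.2 The Order-Preservation Issue

Lemma 1 of DOP asserts that, whenever all $\partial_if>0$, the fitted $q_i$ orders the actions as $Q_i$ does. The first-order condition of the fit is
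$$
\mathbb E_\pi\big[(Q-g)\,\partial_if\;\big|\;a_i\big]=0 .
$$
The proof cancels $\partial_if$ from this equation. That step is valid for a linear mixer, but in general $\partial_if$ depends on the teammates' actions.

**Is the conclusion itself false?** It is. Take $f=e^{q_1+q_2}$, uniform policies, and
$$
Q=\begin{pmatrix}20&0\\9&13\end{pmatrix}=\begin{pmatrix}3\\2\end{pmatrix}\begin{pmatrix}6&2\end{pmatrix}+\begin{pmatrix}2\\-3\end{pmatrix}\begin{pmatrix}1&-3\end{pmatrix}.
$$
The two column vectors are orthogonal, as are the two row vectors, and the first term has the larger norm. By the Eckart–Young theorem, it is the unique best rank-one approximation. It is positive, so it is the global fit through $f$. This fit prefers the first row, although the true row means are $10$ and $11$.

### 3.3 What Survives

The best monotone fit does respect dominance.

**Fact 2.** *If $Q(a,\mathbf a_{-i})>Q(a',\mathbf a_{-i})$ for all $\mathbf a_{-i}$, then every best fit in $\mathcal M$ satisfies $g(a,\cdot)\ge g(a',\cdot)$.*

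Moreover, one wrong ranking need not lower the return, because the other agents may gain more than that agent loses. The example above therefore leaves the question of policy improvement open.

## 4 Policy Improvement with Monotone Critics

### 4.1 Only Additive Families Guarantee Improvement

Our first theorem assumes no smoothness, convexity or particular parameterization of the family.

**Theorem 1 (Additivity is necessary).** *Let $\mathcal C\subseteq\mathcal M$ be a critic family that contains a non-additive function. Then there are a game $Q$ and a full-support policy $\pi$ such that every best fit $g$ reverses a strict preference of each of two agents, and $D(g)<0$ for both actors.*

*Consequently, a critic family $\mathcal C\subseteq\mathcal M$ that contains the constants gives the natural actor $D(g)\ge0$ for all games, policies and best fits if and only if $\mathcal C\subseteq\mathcal L$.*

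The proof starts from a reward with zero policy gradient and a strong interaction between two agents. A monotone function can represent that interaction only by giving both agents a strict preference. We find a policy at which the fit is unique, and then add a small true preference in the opposite direction. The details are in Appendix B.

For instance, the family $q_1q_2+b$ of Sec. 3.1 loses its guarantee once we impose $q_1,q_2\ge0$.

### 4.2 A Sharp Threshold on Explained Variance

For nonconstant $Q$, let $\rho=\|PQ\|^2/\operatorname{Var}_\pi Q$. This is the fraction of the variance that the linear critic explains.

**Theorem 2 (The threshold is one half).**

*(a) For any critic family $\mathcal C\supseteq\mathcal L$ and any best fit $g$, the natural actor satisfies*
$$
D(g)\ge\sqrt\rho\,\big(\sqrt\rho-\sqrt{1-\rho}\,\big)\operatorname{Var}_\pi Q .
$$
*In particular, $D(g)>0$ when $\rho>1/2$.*

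*(b) Fix $\rho_0\in(0,1/2)$. There is a sequence of $n$-agent binary-action games for which $\rho\to\rho_0$ at the uniform policy and the following holds for all large $n$. The best fit in $\mathcal M$ reverses the preference of every agent, and the update of either actor is a negative multiple of $\nabla_\theta J$.*

Part (a) is an elementary bound that uses no structure of the family. Part (b) shows that monotonicity does not lower its threshold. The proof is in Appendix C.

### 4.3 Permanent Failure

A wrong update might be corrected once the policy moves and the critic is refitted. The next theorem shows that this need not ever happen. The critic is refitted before every update (1), and ties between best fits may be broken arbitrarily.

**Theorem 3 (A trap without stationary points).** *For every $k\ge1$, there is a game with $7k$ agents, actions $\pm1$ and rewards in $[0,1]$ whose only pure Nash equilibrium is $(+1,\dots,+1)$, with reward $1$. There is also $\bar\alpha>0$ such that the following hold for both actors and all step sizes $0<\alpha_t\le\bar\alpha$ with $\sum_t\alpha_t=\infty$.*

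*(a) With critic family $\mathcal L$, the run from the uniform policy has $J(\pi_t)\to1$.*

*(b) With critic family $\mathcal M$, every run that starts in a fixed neighborhood of the uniform policy has $J(\pi_t)<0.95^k$ for all $t$. After finitely many steps, it stays in a compact set of full-support policies on which every agent strictly prefers $+1$.*

*(c) Part (b) persists under all sufficiently small perturbations of the reward. It also persists when each fit is any monotone function whose loss is within a sufficiently small tolerance of the minimum.*

Since $\mathcal L\subset\mathcal M$, the monotone critic fits at least as well as the linear one at every policy. Yet $O(\log(1/\eta))$ agents suffice for it to hold the return below $\eta$. Decreasing the step size does not help. The proof is in Appendix D.

## 5 Didactic Example: Seven Agents and Eight Pits

We now describe the game of Theorem 3. Identify seven agents with the points of the Fano plane, and identify $x\in\{\pm1\}^7$ with the set of agents that play $+1$. Let $Z$ consist of the empty set and the complements of the seven lines. We call these eight joint actions *pits*. For a small $\delta>0$, set
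$$
R_\delta(x)=(1-\delta)\,\mathbf 1\{x\notin Z\}+\delta\,\frac{1+\#\{i:x_i=+1\}}{8}. \tag{3}
$$

**The linear critic.** The pits form a regular simplex centered at the origin. Their contributions to the gradient cancel at the uniform policy, so the linear critic sees only the small incentive to play $+1$. Following this incentive also makes the pits less likely.

**The monotone critic.** A monotone function must place some joint action $b$ at the bottom of its order. Near the uniform policy, the best choice is a pit. For $\delta=0$ and the uniform policy, the fit equals $0$ at that pit, $8/9$ on 63 other joint actions, and $1$ on the remaining 64. The actors therefore move away from $b$.

**The feedback loop.** When the policy leans toward a pit, that pit gains weight in the loss. The critic then places it at the bottom, and the actors move back. Every direction leans toward some vertex of the simplex, so every attempt to leave is reversed. The team keeps falling into a pit about one time in sixteen.

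For general $k$, we take $k$ squads of seven agents and multiply their rewards.

## 6 Closing Remarks

Among monotone decompositions, additivity is necessary for the kind of guarantee that DOP provides. A richer monotone critic can fit better and still prevent the actors from learning. By Fact 1(a), adding an unconstrained additive branch to any critic restores the exact expected update.

Our results concern update (1) with critics that minimize their loss globally or nearly so. They do not describe a network that remains in a poor local minimum, or actors that differentiate the critic with respect to actions, as FACMAC's do. Theorem 1 covers every non-additive monotone family, whereas Theorem 3 is proved for $\mathcal M$ and its close approximations. We do not know whether seven is the smallest number of agents for which such a trap exists.

## References

- R. Barlow, D. Bartholomew, J. Bremner, H. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.
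- J. Danskin. *The Theory of Max-Min*. Springer, 1967.
- S. Kakade. A natural policy gradient. NeurIPS, 2001.
- D. Lee, D. Lee, A. Zhang. A recipe for stable offline multi-agent reinforcement learning. arXiv:2603.08399, 2026.
- F. MacWilliams, N. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- A. Mahajan, T. Rashid, M. Samvelyan, S. Whiteson. MAVEN: Multi-agent variational exploration. NeurIPS, 2019.
- C. Nota, P. Thomas. Is the policy gradient a gradient? AAMAS, 2020.
- B. Peng et al. FACMAC: Factored multi-agent centralised policy gradients. NeurIPS, 2021.
- T. Rashid et al. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. ICML, 2018.
- T. Rashid, G. Farquhar, B. Peng, S. Whiteson. Weighted QMIX. NeurIPS, 2020. arXiv:2006.10800.
- K. Son et al. QTRAN: Learning to factorize with transformation for cooperative multi-agent reinforcement learning. ICML, 2019.
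- J. Su, S. Adams, P. Beling. Value-decomposition multi-agent actor-critics. AAAI, 2021.
- P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. AAMAS, 2018.
- R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NeurIPS 12, 2000.
- L. Tao et al. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.
- J. Wang, Z. Ren, B. Han, J. Ye, C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. NeurIPS, 2021.
- Y. Wang, B. Han, T. Wang, H. Dong, C. Zhang. DOP: Off-policy multi-agent decomposed policy gradients. ICLR, 2021. arXiv:2007.12322.

## Appendix A. Mathematical Details for Best Fits

### A.1 Proof of Fact 1

(a) The loss cannot be lowered by adding an additive function to $g$. Hence $Q-g$ is orthogonal to $\mathcal L$, which gives $g_i=Q_i$.

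(b) Comparing $g$ with $g-Pg$ gives
$$
0\le\|Q-g+Pg\|^2-\|Q-g\|^2=2\langle PQ,Pg\rangle-\|Pg\|^2.\qquad\square
$$

### A.2 Proof of Fact 2

The rows $g(a,\cdot)$ and $g(a',\cdot)$ of a monotone function are pointwise comparable. If the claim fails, then $\Delta=g(a',\cdot)-g(a,\cdot)$ is nonnegative and nonzero. Overwriting either row with the other keeps $g$ in $\mathcal M$. So, in $L^2(\pi_{-i})$,
$$
\|Q(a,\cdot)-g(a,\cdot)\|^2\le\|Q(a,\cdot)-g(a',\cdot)\|^2,
$$
and the same holds with $a$ and $a'$ exchanged. Adding the two inequalities gives $\langle Q(a,\cdot)-Q(a',\cdot),\Delta\rangle\le0$, which contradicts strict dominance. $\square$

### A.3 Monotone fits with binary actions

For $b\in\{\pm1\}^n$, let $\mathcal M_b$ be the set of functions that do not decrease when any coordinate is switched from $b_i$ to $-b_i$. It is a closed convex cone, and $\mathcal M=\bigcup_b\mathcal M_b$. Write $\Pi_b$ for the projection onto it.

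We use the standard characterization of projection onto a closed convex cone (Barlow et al., 1972). It says that $g=\Pi_bQ$ if and only if
$$
g\in\mathcal M_b,\qquad\langle Q,g\rangle=\|g\|^2,\qquad\langle Q,h\rangle\le\langle g,h\rangle\quad\text{for all }h\in\mathcal M_b. \tag{4}
$$
In particular, $\|Q-\Pi_bQ\|^2=\|Q\|^2-\|\Pi_bQ\|^2$. So the best fits in $\mathcal M$ are the projections $\Pi_bQ$ of largest norm.

**Lemma 1.** *If $\langle Q,h\rangle\le\langle\varphi,h\rangle$ for all $h\in\mathcal M_b$, then $\|\Pi_bQ\|\le\|\varphi\|$.*

*Proof.* For $g=\Pi_bQ$, we have $\|g\|^2=\langle Q,g\rangle\le\langle\varphi,g\rangle\le\|\varphi\|\,\|g\|$. $\square$

## Appendix B. Proof of Theorem 1

**Reduction to a square.** A function whose mixed second differences all vanish is additive. So some $g^0\in\mathcal C$ has a nonzero mixed difference on a set $S$ of four joint actions. On $S$, two agents each choose between two actions and all other actions are fixed. Call the two choices $x,y\in\{\pm1\}$.

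Let $\mathcal K$ be the closure of $\{g|_S:g\in\mathcal C\}$. Each $h\in\mathcal K$ can be written as
$$
h=\gamma+Ax+By+cxy ,
$$
where $\gamma$ is free. By monotonicity, $A+c$ and $A-c$ cannot have opposite signs, and likewise for $B$. Hence
$$
|A|\ge|c|,\qquad|B|\ge|c|. \tag{5}
$$
Label the actions so that the coefficients $(A^0,B^0,c^0)$ of $g^0$ have $c^0>0$.

Consider the product distribution on $S$ with $\mathbb Ex=u$ and $\mathbb Ey=v$, where $|u|,|v|\le1/2$. Take the target $t(x-u)(y-v)$. With $\bar A=A+cv$ and $\bar B=B+cu$, we have
$$
h=\mathbb Eh+\bar A(x-u)+\bar B(y-v)+c(x-u)(y-v).
$$
The optimal bias makes $\mathbb Eh=0$, and the loss is then
$$
\ell(u,v,t;h)=(1-u^2)\bar A^2+(1-v^2)\bar B^2+(1-u^2)(1-v^2)(t-c)^2 .
$$
Let $L(u,v,t)=\min_{h\in\mathcal K}\ell(u,v,t;h)$. For bounded $t$, the minimizing triples $(A,B,c)$ lie in a fixed compact set. Hence $L$ is locally Lipschitz, and limits of minimizers are minimizers.

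**A policy with a unique fit.** Choose $t_0>0$ so large that
$$
(A^0)^2+(B^0)^2+(t_0-c^0)^2<t_0^2 .
$$
Every minimizer at $(0,0,t_0)$ then has $c>0$. By compactness, there are constants $c_*,M>0$ such that all minimizers in a neighborhood of this point satisfy $c\ge c_*$ and $|\bar A|,|\bar B|\le M$.

By Rademacher's theorem, a locally Lipschitz function is differentiable almost everywhere. Choose a point $(u,v,t)$ in the interior of the neighborhood at which $L$ is differentiable and $|u|,|v|<c_*/(3M)$.

For each minimizer $h$ at this point, the function $\ell(\cdot\,;h)-L$ is nonnegative and vanishes there. So $\nabla\ell(\cdot\,;h)=\nabla L$ at this point for every minimizer.

Now take two minimizers $h,h'$. Equality of their $t$-derivatives gives $c=c'$. Equality of their $u$- and $v$-derivatives then gives
$$
(1-v^2)\,c\,(\bar B-\bar B')=u(\bar A^2-\bar A'^2),\qquad(1-u^2)\,c\,(\bar A-\bar A')=v(\bar B^2-\bar B'^2).
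$$
Thus $|\bar B-\bar B'|\le\frac89|\bar A-\bar A'|$ and $|\bar A-\bar A'|\le\frac89|\bar B-\bar B'|$. Both differences vanish, so the best fit is unique. By (5) and $c>0$, its coefficients $\bar A$ and $\bar B$ are nonzero.

**Reversing the true preferences.** For $\varepsilon>0$, define on $S$
$$
Q=t(x-u)(y-v)-\varepsilon\bar A(x-u)-\varepsilon\bar B(y-v).
$$
As $\varepsilon\to0$, all best fits to $Q$ in $\mathcal K$ converge to the unique fit found above. Fix $\varepsilon$ so small that each of them has $\bar A'/\bar A\ge1/2$ and $\bar B'/\bar B\ge1/2$.

The first agent's true advantage is $-\varepsilon\bar A(x-u)$, while its fitted advantage is $\bar A'(x-u)$. The same holds for the second agent with $\bar B$. Both preferences are therefore reversed. By (2), there is $d>0$ such that $D\le-d$ for all these fits and both actors.

**Full support.** Extend $Q$ by zero outside $S$. Let $\pi^m$ be full-support product policies that converge to the distribution $\pi^\infty$ on $S$ used above. Let $g^m\in\mathcal C$ be any best fits under $\pi^m$. For every fixed $g\in\mathcal C$,
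$$
\limsup_m\|Q-g^m\|_{\pi^m}\le\|Q-g\|_{\pi^\infty}.
$$
Hence the norms $\|g^m\|_{\pi^m}$ and the restrictions $g^m|_S$ are bounded, and every limit point of $g^m|_S$ is a best fit in $\mathcal K$. By Cauchy–Schwarz,
$$
\mathbb E_{\pi^m}\big[|g^m|\mathbf 1_{S^c}\big]\le\|g^m\|_{\pi^m}\,\pi^m(S^c)^{1/2}\to0. \tag{6}
$$

We can write $D(g)=\mathbb E_\pi[g\psi]$, where $\psi=\sum_i\big(w_iQ_i-\mathbb E_\pi[w_iQ_i]\big)$ is bounded and continuous in $\pi$. Together with (6), this gives $\limsup_mD(g^m)\le-d$.

The four actions that define $S$ have probabilities bounded away from zero. So (6) also shows that their fitted advantages converge along each convergent subsequence of $g^m|_S$, and both reversals persist. The fits $g^m$ were arbitrary, so the conclusions hold for every best fit once $m$ is large.

For the converse, suppose that $\mathcal C\subseteq\mathcal L$ contains the constants. Then $h-Ph$ is a constant for every $h\in\mathcal C$, and Fact 1(b) applies. $\square$

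## Appendix C. Proof of Theorem 2

(a) The best fit is at least as good as $\mathbb EQ+PQ$. Hence
$$
\|PQ-Pg\|^2\le\|Q-g\|^2\le(1-\rho)\operatorname{Var}Q .
$$
The claim follows from $D(g)\ge\|PQ\|^2-\|PQ\|\,\|PQ-Pg\|$.

(b) Put $K=1/\rho_0-1>1$ and $H=\sqrt{K2^n}$. On $\{\pm1\}^n$, let
$$
Q(x)=n^{-1/2}\sum_ix_i+H\,\mathbf 1\{x=(-1,\dots,-1)\}.
$$
At the uniform policy, $Q_i(x_i)=(n^{-1/2}-H2^{-n})\,x_i$. So every agent strictly prefers $+1$ for large $n$. Also $\|PQ\|^2\to1$, $\mathbb EQ\to0$ and $\|Q\|^2\to1+K$, which gives $\rho\to\rho_0$.

Fix $b$, and let $U=\{i:b_i=-1\}$ and $d=|U|$. Define
$$
\varphi(x)=n^{-1/2}\sum_{i\in U}x_i+H2^{-d}\,\mathbf 1\{x_j=-1\text{ for all }j\notin U\}.
$$
Every $h\in\mathcal M_b$ has $\langle x_j,h\rangle\le0$ for $j\notin U$. Its value at $(-1,\dots,-1)$ is at most its average over the subcube in the indicator. Hence $\langle Q,h\rangle\le\langle\varphi,h\rangle$. The two terms of $\varphi$ are orthogonal, so Lemma 1 gives
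$$
\|\Pi_bQ\|^2\le d/n+K2^{-d}.
$$
The right side is convex in $d$. For $1\le d\le n$, it is therefore at most $\max\{1/n+K/2,\ 1+K2^{-n}\}$, whose limit is smaller than $K$.

For $d=0$, the indicator of $(-1,\dots,-1)$ belongs to $\mathcal M_b$. Fitting its best nonnegative multiple shows, for large $n$, that
$$
\|\Pi_bQ\|^2\ge2^{-n}(H-\sqrt n)^2\to K .
$$

So for large $n$, the unique best fit is the projection with $d=0$. It is nonincreasing in every coordinate, and by uniqueness it is symmetric in the agents. It is nonconstant, because its norm exceeds $|\mathbb EQ|$. Hence $g_i(x_i)=-\lambda x_i$ for a common $\lambda>0$, which proves the claim. $\square$

## Appendix D. Proof of Theorem 3

We use the following standard facts about the Fano plane and its codes (MacWilliams & Sloane, 1977).

- The set $Z$ is the $[7,3]$ simplex code. It is closed under symmetric difference, and distinct pits are at Hamming distance $4$. As sign vectors, the pits satisfy $\sum_{b\in Z}b=0$ and $\sum_{b\in Z}bb^{\mathsf T}=8I$.
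- The pits and their complements form the perfect Hamming code. Every subset of $[7]$ is within distance $1$ of this code.
- The automorphisms of the plane are transitive on points and on lines. Those fixing a point $e$ are transitive on the three lines through $e$, and on the four lines missing $e$.

### D.1 The best fits at the uniform policy

Given $b$, write $y=x\triangle b$ for the set of coordinates in which $x$ differs from $b$.

**Lemma 2.** *At the uniform policy, $\|R_0-\Pi_bR_0\|$ is minimal exactly when $b\in Z$. For these $b$, we have $\Pi_bR_0=1-h_b$. Here $h_b$ equals $1$ at $y=\emptyset$, equals $1/9$ when $y$ is a nonempty subset of the complement of a line, and equals $0$ elsewhere.*

*Proof.* Fitting $R_0=1-\mathbf 1_Z$ in $\mathcal M_b$ is the same as fitting $\mathbf 1_Z$ by a function that is nonincreasing in $y$. Let $h_b$ be the latter projection. Its loss is $\big(8-\sum_xh_b(x)^2\big)/128$.

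Translation by a pit preserves $Z$. So we may assume that $b$ is $\emptyset$, $[7]$, $\{e\}$ or $[7]\setminus\{e\}$.

In the coordinates $y$, sort the pits into classes $Z_1,Z_2,\dots$ by increasing size. Let the layer $Y_j$ consist of the sets contained in a pit of $Z_j$ but in no pit of an earlier class. Define $\varphi=|Z_j|/|Y_j|$ on $Y_j$, and $\varphi=0$ outside the layers.

Let each $y\in Y_j$ draw mass $\varphi(y)$, in equal shares, from the pits of $Z_j$ that contain it. The automorphisms fixing $b$ preserve $Y_j$ and are transitive on $Z_j$. So each pit supplies a total mass of exactly $1$. Mass moves only from a set to its subsets, and hence $\langle\mathbf 1_Z,h\rangle\le\langle\varphi,h\rangle$ for every nonincreasing $h$. By Lemma 1,
$$
\sum_xh_b(x)^2\le\sum_j\frac{|Z_j|^2}{|Y_j|}.
$$

The four cases give the following bounds.

| $b$ | Pit sizes | Pits per class | Layer sizes | Bound |
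|---|---|---|---|---|
| $\emptyset$ | $0,4$ | $1,7$ | $1,63$ | $16/9$ |
| $[7]$ | $3,7$ | $7,1$ | $36,92$ | $<1.38$ |
| $\{e\}$ | $1,3,5$ | $1,4,3$ | $2,22,54$ | $<1.40$ |
| $[7]\setminus\{e\}$ | $2,4,6$ | $3,4,1$ | $10,39,38$ | $<1.34$ |

We verify the layer sizes. In the first row, the line complements contain $7,21,28,7$ sets of sizes $1,2,3,4$. In the second row, the lines contain $1+7+21+7=36$ sets.

For the last two rows, let $E_1,E_2,E_3$ be the pairs that complete $e$ to a line. The four lines missing $e$ each take one point from each pair, and any two of them meet in one point. The same holds for the four *opposite triples*, which are their complements in $[7]\setminus\{e\}$. Each of these two families contains $6+12+4=22$ nonempty sets.

- For $b=\{e\}$, the pits are $\{e\}$, the opposite triples, and the complements of the $E_j$. There are $128-2\cdot3^3=74$ sets that miss some $E_j$. Of these, $2+6+12$ lie in earlier layers, which leaves $54$.
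- For $b=[7]\setminus\{e\}$, the pits are the $E_j$, the lines missing $e$ with $e$ added, and $[7]\setminus\{e\}$. The layer sizes are $1+6+3=10$, then $2\cdot23-7=39$, then $64-10-16=38$.

In the first row, $\varphi$ is itself nonincreasing, and $\sum_x\mathbf 1_Z\varphi=\sum_x\varphi^2=16/9$. By (4), it is the projection. The other three bounds are strictly smaller. $\square$

### D.2 The update points inward

Write a squad's policy as $\pi_z(x)\propto e^{z\cdot x}$, where $z_i=(\theta_i(+1)-\theta_i(-1))/2$. Update (1) becomes $z\leftarrow z+\alpha V(z,g)$, with
$$
V_i(z,g)=\omega_i(z)\,\frac{g_i(+1)-g_i(-1)}2 .
$$
Here $\omega_i=1$ for the natural actor, and $\omega_i=2\pi_i(+1)\pi_i(-1)$ for the vanilla actor. At $z=0$, all $\omega_i$ equal a common value $\omega\in\{1,1/2\}$, and $V(0,g)=\omega\,\mathbb E[gx]$. We write $|z|$ for the Euclidean norm.

**Lemma 3.** *There are constants $r,\Lambda,c_1,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $\Lambda\delta\le|z|\le r$, then every best fit $g$ to $R_\delta$ in $\mathcal M$ under $\pi_z$ satisfies $z\cdot V(z,g)\le-c_1|z|$ for both actors.*

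*Proof.* Let $\ell_b(z,\delta)=\min_{g\in\mathcal M_b}\|R_\delta-g\|^2_{\pi_z}$. The minimizer is unique and locally bounded, and hence continuous in $(z,\delta)$. By Danskin's theorem (1967), $\ell_b$ is then continuously differentiable, and its gradient is obtained by holding the minimizer fixed.

By Lemma 2 and continuity, only $b\in Z$ can be optimal near $(0,0)$. For such $b$, transitivity on points shows that $\mathbb E[(\mathbf 1_Z-h_b)^2x]$ and $\mathbb E[h_bx]$ are multiples of $b$ at the uniform policy. Since $b\cdot x=7-2|y|$, we compute
$$
\sum_x(\mathbf 1_Z-h_b)^2\,b\cdot x=\frac{7\cdot5+21\cdot3+28}{81}-\frac{7\cdot64}{81}=-7\cdot\frac{46}{81},
$$
$$
\sum_xh_b\;b\cdot x=7+\frac{7\cdot5+21\cdot3+28-7}{9}=7\cdot\frac{26}{9}.
$$
Put $s_1=46/(81\cdot128)$ and $s_2=26/(9\cdot128)$. At $z=0$, we have $\nabla_z\pi_z(x)=x/128$. Therefore, as $(z,\delta)\to(0,0)$,
$$
\ell_b(z,\delta)=\ell_*-s_1\,b\cdot z+o(|z|)+O(\delta), \tag{7}
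$$
$$
V(z,\Pi_bR_\delta)=-\omega s_2\,b+o(1), \tag{8}
$$
where $\ell_*$ does not depend on $b\in Z$.

The eight numbers $b\cdot z$ have mean $0$ and mean square $|z|^2$. If their maximum is $\mu$, they all lie in $[-7\mu,\mu]$. Averaging $(\mu-b\cdot z)(b\cdot z+7\mu)\ge0$ gives $|z|^2\le7\mu^2$, so $\mu\ge|z|/3$.

By (7), every optimal $b$ thus satisfies
$$
b\cdot z\ge|z|/3-o(|z|)-O(\delta).
$$
For small $r$ and large $\Lambda$, this is at least $|z|/4$ throughout $\Lambda\delta\le|z|\le r$. After shrinking $r$ and $\delta_0$, the error in (8) has norm at most $\omega s_2/8$. Then $z\cdot V\le-\omega s_2|z|/8$, so $c_1=s_2/16$ works. $\square$

### D.3 Multiplying squads

The game of Theorem 3 is
$$
Q(x^1,\dots,x^k)=\prod_{j=1}^kR_\delta(x^j).
$$

**Lemma 4.** *Under any full-support product policy, the best fits to $Q$ in $\mathcal M$ are exactly the products of best fits to the individual squad rewards.*

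*Proof.* Fix $b=(b^1,\dots,b^k)$, and let $g^j=\Pi_{b^j}R_\delta$ under the policy of squad $j$. Truncation to $[0,1]$ preserves monotonicity and cannot increase the loss, so $0\le g^j\le1$. Hence $g=\prod_jg^j$ lies in $\mathcal M_b$. By independence, $\langle Q,g\rangle=\prod_j\|g^j\|^2=\|g\|^2$.

Take $h\in\mathcal M_b$. Multiplying $h$ by a nonnegative function of the squads other than $j$, and then averaging over those squads, gives an element of $\mathcal M_{b^j}$. By (4), replacing the factors $R_\delta(x^j)$ by $g^j$, one at a time, therefore never lowers the inner product with $h$. So $\langle Q,h\rangle\le\langle g,h\rangle$, and (4) gives $g=\Pi_bQ$.

Finally, $\|\Pi_bQ\|=\prod_j\|g^j\|$. Each factor is at least $\mathbb ER_\delta>0$, so the product is maximal exactly when every factor is. $\square$

### D.4 Completing the proof

**Choice of constants.** We have $\mathbb E_{\pi_0}R_0=15/16$. Shrink $r$ and $\delta_0$ so that $0.9\le\mathbb E_{\pi_z}R_\delta\le0.94$ whenever $|z|\le r$ and $\delta\le\delta_0$.

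With $m_i=\tanh z_i$, the probability of a pit is
$$
\pi_z(Z)=\frac1{128}\sum_{b\in Z}\prod_i(1+b_im_i).
$$
This polynomial has no terms of degree one or two, because $\sum_bb=0$ and $\sum_bbb^{\mathsf T}=8I$. Hence
$$
\frac{\partial}{\partial m_i}\mathbb E_{\pi_z}R_\delta=\frac\delta{16}+O(|z|^2). \tag{9}
$$
Fix $0<\delta<\min\{\delta_0,1/2\}$ so small that $2\Lambda\delta<r$ and (9) is positive whenever $|z|\le2\Lambda\delta$.

**Pure equilibria.** Since $R_\delta>0$, it suffices to consider one squad. At a pit, every flip raises the reward. At a non-pit with at least two entries $-1$, at most one upward flip leads to a pit, so another upward flip raises the reward. With exactly one entry $-1$, the upward flip reaches the optimum. So the all-$(+1)$ action is the only pure equilibrium.

**Part (a).** By Fact 1(a), the actors follow their exact gradients. The symmetries of the game are transitive on agents, so all agents keep a common mean action $m$. On this diagonal,
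$$
\pi_z(Z)=\frac{1-7m^3+7m^4-m^7}{16},\qquad\frac{d}{dm}\pi_z(Z)=-\frac7{16}m^2(3-4m+m^4)\le0 .
$$
The second term of (3) has a positive derivative in $m$, so $dJ/dm>0$. By symmetry, each agent's partial derivative is positive. The common logit therefore increases by $\alpha_t$ times a positive continuous function of itself. Since $\sum_t\alpha_t=\infty$, it has no finite limit. Hence $m\to1$ and $J\to1$.

**Part (b).** Let $\Omega=\{|z^j|\le r\text{ for all }j\}$. On this set, $J\le0.94^k$.

A best fit has the same mean as its target. By Lemma 4, the update direction of squad $j$ is therefore
$$
F^j=V(z^j,g^j)\prod_{l\ne j}\mathbb E_{\pi_{z^l}}R_\delta .
$$
Since $0\le g^j\le1$, we have $|F^j|\le\sqrt7/2$. Put $c_2=0.9^kc_1\Lambda\delta/2$. By Lemma 3, throughout $\Omega$,
$$
|F^j|<2,\qquad\text{and}\qquad z^j\cdot F^j<-c_2\quad\text{whenever }|z^j|\ge\Lambda\delta. \tag{10}
$$

Set $\bar\alpha=\min\{c_2/4,\ \Lambda\delta/2\}$. If $|z^j|\ge\Lambda\delta$, then
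$$
|z^j+\alpha_tF^j|^2\le|z^j|^2-2c_2\alpha_t+4\alpha_t^2\le|z^j|^2-c_2\alpha_t .
$$
If $|z^j|<\Lambda\delta$, the next iterate has norm at most $2\Lambda\delta$.

So both $\Omega$ and $\Omega'=\{|z^j|\le2\Lambda\delta\text{ for all }j\}$ are invariant. Because $\sum_t\alpha_t=\infty$, each squad enters its smaller ball after finitely many steps and stays there. On $\Omega'$, every agent strictly prefers $+1$ by (9).

**Part (c).** The policies in $\Omega$ form a compact set of full-support policies. Suppose that (10) failed for a sequence of perturbations and tolerances tending to zero. Along a subsequence, the policies would converge in $\Omega$, and the fits would converge to a best fit for the unperturbed game. The limit would violate one of the strict inequalities in (10), which is a contradiction.

So (10) holds for all sufficiently small perturbations and tolerances, and the invariance argument is unchanged. The bound $J<0.95^k$ on $\Omega$ and the strict preferences on $\Omega'$ also persist, by continuity. $\square$

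## Appendix E. Related Works

Compatible function approximation (Sutton et al., 2000) gives a sufficient condition for a critic to reproduce the policy gradient exactly. That paper records Tsitsiklis's remark that linearity may be the only way to meet the condition. Theorem 1 concerns the weaker requirement that the update does not point downhill. Some nonlinear families meet this requirement, by Fact 1(b), but no non-additive monotone family does. Nota & Thomas (2020) show that a biased actor update can lead to the worst policy. Their bias comes from omitting a discount factor.

J. Wang et al. (2021) give the closed form of the additive fit under product data and study the stability of the resulting Q-iteration. Rashid et al. (2020) introduced the exact projection onto $\mathcal M$ as a model of QMIX. They showed that it can be multivalued and can have the wrong maximizer. We adopt their model with on-policy weights. Tao et al. (2026) study suboptimal stable points of value-factorized learning, and Lee et al. (2026) show that nonlinear mixers can destabilize offline temporal-difference updates. Theorem 3 involves neither greedy action selection nor bootstrapping, and its trap contains no equilibrium.

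Peng et al. (2021) report tasks that FACMAC solves only after the monotonicity constraint is removed, and they attribute this to representational capacity. In our examples, the smaller class $\mathcal L$ succeeds where $\mathcal M$ fails. VDAC (Su et al., 2021) applies a monotone mixer to state values rather than action values, so our theorems do not apply to it.

The tools used here are classical: cone projections from isotonic regression, the envelope theorem, and the use of almost-everywhere differentiability to obtain unique minimizers. To our knowledge, the classification in Theorem 1, the sharpness in Theorem 2 and the trap in Theorem 3 are new.
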